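# On a Short Proof of the Sequential Optimality Theorem for Semidefinite Linear Fractional Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

Kim and Lee characterized the efficient solutions of a semidefinite linear fractional vector optimization problem (FVP), with denominators positive on the feasible set, by sequences of multipliers and without a constraint qualification. We give a short self-contained proof of their theorem. It minimizes one function, half the squared residual of the multiplier equation plus the complementarity gap, and uses no conjugate functions, separation theorem or Farkas lemma. The same argument gives their theorems on properly efficient solutions and on duality. Their boundedness assumption on the ratios of the denominators is used only to conclude that a point is properly efficient, so strong duality at properly efficient solutions holds without it.

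*Keywords:* Semidefinite linear fractional vector optimization, efficient solutions, properly efficient solutions, sequential optimality conditions, least squares, duality.

*2020 Mathematics Subject Classification:* 90C22, 90C29, 90C32, 90C46.

## 1. Introduction and preliminaries

A semidefinite program may have an optimal solution but no Lagrange multiplier. Jeyakumar, Lee and Dinh [11] showed that sequences of multipliers characterize optimality in convex programs without a constraint qualification. Kim and Lee [13, Theorem 2.2] obtained such a characterization for the efficient solutions of semidefinite linear fractional vector optimization problems, and Kim [12] treated second-order cone problems. The proof in [13] passes to a scalar problem, computes the epigraphs of four conjugate functions, and quotes two formulas for the conjugates of sums and suprema.

Two other methods lead to conditions of this kind. One is the asymptotic Farkas lemma; see Duffin [6] and Craven and Koliha [3]. There a separation theorem produces a solution of a homogenized system, which must be converted into a feasible point even when the homogenizing coordinate vanishes. The other is the penalty method; see Andreani, Haeser and Martínez [1], and Haeser and dos Santos [9] for a simple conic version. It requires a sequence of auxiliary problems and a convergence argument for their solutions.

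In this paper, we prove the theorem of Kim and Lee by a single minimization. At a feasible point $\bar X$ we minimize half the squared residual of the multiplier equation plus the complementarity gap. If $R$ is the optimal residual, then $\bar X-R$ is itself feasible, and it dominates $\bar X$ unless the minimum is zero. A zero minimum is exactly the required sequential condition. Thus nothing has to be homogenized, and complementarity needs no separate derivation. We then apply the same argument to proper efficiency and duality.

The ingredients are classical, and Lemma 1.1 below is a form of the asymptotic Farkas lemma. Reading a descent direction from a least-squares residual is a known way to prove theorems of the alternative; see Dax [4, 5]. Pouchol, Trélat and Zhang [14] give a constructive treatment of Farkas' lemma without closedness through Fenchel–Rockafellar duality. The function we minimize is, up to sign, the dual objective of a projection problem, of the type used by Gaffke and Mathar [7]. Our contribution is the resulting direct proof, together with the removal of an assumption from two statements of [13].

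Let $S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\mathrm{Tr}(AB)$ and $\|A\|^2=\langle A,A\rangle$. We write $A\succeq0$ if $A$ is positive semidefinite, and $\mathrm{cl}$ denotes closure. We use only two standard facts: $\langle V,X\rangle\ge0$ when $V,X\succeq0$, and a continuous function attains its minimum on a nonempty compact set.

Given $A_j\in S^n$ and $b_j\in\mathbb R$, put
$$\triangle=\{X\in S^n \mid X\succeq0,\ \langle A_j,X\rangle=b_j,\ j=1,\dots,m\}.$$

**Lemma 1.1.** *Let $\bar X\in\triangle$ and let $\mathcal G\subset S^n$ be convex. Suppose that for each $X\in\triangle$ some $G\in\mathcal G$ satisfies $\langle G,X-\bar X\rangle\ge0$. Then there are $G^l\in\mathcal G$, $\mu^l\in\mathbb R^m$ and $V^l\succeq0$ such that, as $l\to\infty$,*
$$G^l+\sum_{j=1}^m\mu_j^lA_j-V^l\to0\qquad\text{and}\qquad\langle V^l,\bar X\rangle\to0.$$

**Proof.** Let
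$$\Omega=\mathrm{cl}\Big\{\Big(G+\sum_j\mu_jA_j-V,\ \langle V,\bar X\rangle\Big)\ \Big|\ G\in\mathcal G,\ \mu\in\mathbb R^m,\ V\succeq0\Big\}.$$
We must show that $(0,0)\in\Omega$. The set $\Omega$ is a nonempty closed convex subset of $S^n\times\mathbb R_+$. The function $(Z,t)\mapsto\frac12\|Z\|^2+t$ has compact sublevel sets on $\Omega$, so it attains its minimum there at some $(R,s)$. Its derivative at $(R,s)$ towards any $(Z,t)\in\Omega$ is nonnegative:
$$\langle R,Z-R\rangle+t-s\ge0.$$
Put $X=\bar X-R$. For all $G\in\mathcal G$, $\mu\in\mathbb R^m$ and $V\succeq0$, this inequality gives
$$\langle G,\bar X-X\rangle+\sum_j\mu_j\langle A_j,\bar X-X\rangle+\langle V,X\rangle\ \ge\ \|R\|^2+s.\tag{1}$$
For fixed $G$, the left side is bounded below in $\mu$ and $V$. This forces $\langle A_j,\bar X-X\rangle=0$ for all $j$, and $X\succeq0$ (take $V=uu^T$, $u\in\mathbb R^n$). So $X\in\triangle$. Now take $\mu=0$, $V=0$ and the $G$ that the hypothesis provides for $X$. Then (1) gives $0\ge\|R\|^2+s$. Since $s\ge0$, we have $(R,s)=(0,0)$. □

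## 2. Efficient solutions

Let $C_i,D_i\in S^n$ and $\alpha_i,\beta_i\in\mathbb R$ for $i=1,\dots,p$. Throughout, we assume that $d_i(X):=\langle D_i,X\rangle+\beta_i$ is positive on $\triangle$. We study the problem
$$\text{(FVP)}\qquad\text{Minimize }\ \big(q_1(X),\dots,q_p(X)\big)\quad\text{subject to }X\in\triangle,$$
where $q_i(X)=(\langle C_i,X\rangle+\alpha_i)/d_i(X)$.

**Definition 2.1.** (1) A point $\bar X\in\triangle$ is an *efficient solution* if no $X\in\triangle$ dominates it, that is, satisfies $q_i(X)\le q_i(\bar X)$ for all $i$ with at least one strict inequality.

(2) An efficient solution $\bar X$ is *properly efficient* [8] if there is $M>0$ with the following property. Whenever $X\in\triangle$ and $q_i(X)<q_i(\bar X)$, some index $j$ satisfies $q_j(X)>q_j(\bar X)$ and
$$q_i(\bar X)-q_i(X)\le M\big(q_j(X)-q_j(\bar X)\big).$$

For a fixed $\bar X\in\triangle$, we use the linearization from [13]:
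$$G_i=C_i-q_i(\bar X)D_i,\qquad g_i=-\alpha_i+q_i(\bar X)\beta_i,\qquad h_i(X)=\langle G_i,X\rangle-g_i.$$
For $X\in\triangle$,
$$h_i(X)=d_i(X)\big(q_i(X)-q_i(\bar X)\big).\tag{2}$$
In particular, $g_i=\langle G_i,\bar X\rangle$ and $h_i(X)=\langle G_i,X-\bar X\rangle$. By (2), $\bar X$ is efficient if and only if every $X\in\triangle$ with all $h_i(X)\le0$ has all $h_i(X)=0$. Finally, let
$$K=\Big\{\sum_{j=1}^m\mu_j(A_j,b_j)+\sum_{i=1}^py_i(G_i,g_i)+(-V,r)\ \Big|\ \mu\in\mathbb R^m,\ y\in\mathbb R^p_+,\ V\succeq0,\ r\ge0\Big\}.$$
This is the set whose closure appears in [13, Theorem 2.2]. We now prove that theorem.

**Theorem 2.2.** (Kim and Lee) *Fix any $\lambda_1,\dots,\lambda_p>0$ and $\bar X\in\triangle$. The following statements are equivalent:*

(i) *$\bar X$ is an efficient solution of* (FVP);

(ii) $\displaystyle(0,0)\in\sum_{i=1}^p\lambda_i(G_i,g_i)+\{0\}\times\mathbb R_++\mathrm{cl}\,K$;

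(iii) *there are $\mu^l\in\mathbb R^m$, $y^l\in\mathbb R_+^p$ and $V^l\succeq0$ such that*
$$\sum_{i=1}^p\lambda_iG_i+\lim_{l\to\infty}\Big[\sum_{j=1}^m\mu_j^lA_j+\sum_{i=1}^py_i^lG_i-V^l\Big]=0\quad\text{and}\quad\lim_{l\to\infty}\langle V^l,\bar X\rangle=0.$$

**Proof.** (i) ⇒ (iii): Let $X\in\triangle$. Either some $h_k(X)>0$, or all $h_i(X)=0$. In both cases $\sum_i(\lambda_i+y_i)h_i(X)\ge0$ for some $y\in\mathbb R^p_+$; in the first case, take $y_k$ large. So Lemma 1.1 applies to $\mathcal G=\{\sum_i(\lambda_i+y_i)G_i\mid y\in\mathbb R^p_+\}$, and its conclusion is (iii).

(iii) ⇒ (ii): Let $Z^l$ be the matrix in square brackets. Since $b_j=\langle A_j,\bar X\rangle$ and $g_i=\langle G_i,\bar X\rangle$, the pair $\big(Z^l,\ \langle Z^l,\bar X\rangle+\langle V^l,\bar X\rangle\big)$ is the element of $K$ with parameters $\mu^l,y^l,V^l$ and $r=0$. It converges to $-\sum_i\lambda_i(G_i,g_i)$.

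(ii) ⇒ (i): Let $X\in\triangle$ with all $h_i(X)\le0$. At an element of $K$, the linear function $\varphi(Z,t)=t-\langle Z,X\rangle$ takes the value
$$r+\langle V,X\rangle-\sum_iy_ih_i(X)\ \ge\ 0.\tag{3}$$
So $\varphi\ge0$ on $\{0\}\times\mathbb R_++\mathrm{cl}\,K$. Applying $\varphi$ to (ii) gives $\sum_i\lambda_ih_i(X)\ge0$. Hence all $h_i(X)=0$. □

**Remark 2.3.** The proof also exhibits a dominating point when $\bar X$ is not efficient. Take $\mathcal G$ as above. Inequality (1) and the feasibility of $X=\bar X-R$ required only that $\mathcal G$ be nonempty and convex. Since (iii) fails, $(R,s)\ne(0,0)$, so (1) gives $\sum_i(\lambda_i+y_i)h_i(X)<0$ for all $y\in\mathbb R^p_+$. Thus all $h_i(X)\le0$ and at least one is negative, which means that $\bar X-R$ dominates $\bar X$.

The following variant of [13, Example 2.9] shows that the limits in (iii), and hence the closure in the definition of $\Omega$, are needed.

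**Example 2.4.** For $X=(x_{ij})\in S^2$, minimize
$$\Big(\frac{x_{11}+2x_{12}}{x_{11}+1},\ \frac{1+2x_{12}}{x_{11}+1}\Big)\quad\text{subject to }X\succeq0,\ x_{22}=0.$$
On $\triangle$ we have $x_{12}=0$ and $q_1+q_2=1$, so every feasible point is efficient. Here $A_1=\mathrm{diag}(0,1)$, and at $\bar X=\mathrm{diag}(1,0)$,
$$G_1=\begin{pmatrix}\frac12&1\\1&0\end{pmatrix},\qquad G_2=\begin{pmatrix}-\frac12&1\\1&0\end{pmatrix}.$$
For $\lambda=(1,1)$, condition (iii) holds with $y^l=0$, $\mu_1^l=l$ and $V^l=\begin{pmatrix}4/l&2\\2&l\end{pmatrix}$.

Exact multipliers would give $V=w_1G_1+w_2G_2+\mu_1A_1\succeq0$ with $w_1,w_2>0$ and $V_{11}=\langle V,\bar X\rangle=0$. This is impossible, because $V_{12}=w_1+w_2>0$. □

We turn to properly efficient solutions. Let $K_0$ be defined like $K$, but with $y=0$. The following assumption is made in [13]; see also Chew and Choo [2].

**Assumption (C):** There is $\kappa>0$ such that $d_i(X)\le\kappa\,d_j(X)$ for all $X\in\triangle$ and all $i\ne j$.

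The next theorem contains [13, Theorem 2.6] and shows that its necessity part does not require Assumption (C). The trade-off estimates are of the kind used by Geoffrion [8].

**Theorem 2.5.** *For $\bar X\in\triangle$, consider the statements:*

(i) *$\bar X$ is a properly efficient solution of* (FVP);

(ii) *there are $\lambda_1,\dots,\lambda_p>0$ such that $(0,0)\in\sum_i\lambda_i(G_i,g_i)+\{0\}\times\mathbb R_++\mathrm{cl}\,K_0$;*

(iii) *there are $\lambda_1,\dots,\lambda_p>0$, $\mu^l\in\mathbb R^m$ and $V^l\succeq0$ such that*
$$\sum_{i=1}^p\lambda_iG_i+\lim_{l\to\infty}\Big[\sum_{j=1}^m\mu_j^lA_j-V^l\Big]=0\quad\text{and}\quad\lim_{l\to\infty}\langle V^l,\bar X\rangle=0.$$

*Then* (i) ⇒ (iii) ⇒ (ii). *Under Assumption* (C), *all three are equivalent.*

**Proof.** (i) ⇒ (iii): Take $M$ from Definition 2.1, and put $c=2\max_{i,j}d_i(\bar X)/d_j(\bar X)$ and $N=1+pMc$. We claim that for each $X\in\triangle$ some $w\in[1,N]^p$ satisfies $\sum_kw_kh_k(X)\ge0$.

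Replacing $X$ by $\bar X+\tau(X-\bar X)\in\triangle$, where $0<\tau\le1$, multiplies every $h_k(X)$ by $\tau$. Taking $\tau$ small, we may therefore assume that $d_i(X)\le c\,d_j(X)$ for all $i,j$. Let $h_i(X)$ be the least of the numbers $h_k(X)$. If it is nonnegative, any $w$ will do. Otherwise, (i) and (2) give an index $j$ with $-h_i(X)\le Mc\,h_j(X)$. With $w_j=N$ and $w_k=1$ for $k\ne j$,
$$\sum_kw_kh_k(X)\ge p\,h_i(X)+pMc\,h_j(X)\ge0.$$
This proves the claim.

Lemma 1.1 now applies to $\mathcal G=\{\sum_kw_kG_k\mid w\in[1,N]^p\}$. Write $G^l=\sum_kw^l_kG_k$ and pass to a subsequence along which $w^l\to\lambda\in[1,N]^p$. This gives (iii).

(iii) ⇒ (ii): Use the corresponding step of Theorem 2.2 with $y^l=0$.

(ii) ⇒ (i), under Assumption (C): When $y=0$, inequality (3) holds for every $X\in\triangle$. Applying $\varphi$ to (ii), we get $\sum_k\lambda_kh_k(X)\ge0$ on $\triangle$, so $\bar X$ is efficient. Suppose that $X\in\triangle$ and $h_i(X)<0$, and let $h_j(X)$ be the greatest of the numbers $h_k(X)$. Then $h_j(X)>0$ and
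$$-\lambda_ih_i(X)\le\sum_{k\ne i}\lambda_kh_k(X)\le h_j(X)\sum_k\lambda_k.$$
By (2) and Assumption (C), Definition 2.1(2) holds with $M=\kappa\sum_k\lambda_k/\min_k\lambda_k$. □

We also recover [13, Theorem 2.7], the semidefinite analogue of Isermann's theorem [10].

**Theorem 2.6.** *Let $\bar X$ be an efficient solution of* (FVP). *If Assumption* (C) *holds and $K$ is closed, then $\bar X$ is properly efficient.*

**Proof.** Use Theorem 2.2(ii) with $\lambda=(1,\dots,1)$ and $\mathrm{cl}\,K=K$. Moving the term $\sum_iy_i(G_i,g_i)$ into the first sum gives Theorem 2.5(ii) with the weights $1+y_i$. □

## 3. Duality theorems

The dual problem introduced in [13] is
$$\begin{aligned}\text{(VD)}\qquad&\text{Maximize}&&(v_1,\dots,v_p)\\&\text{subject to}&&\sum_{i=1}^p\lambda_i(C_i-v_iD_i)+\lim_{l\to\infty}\Big[\sum_{j=1}^m\mu_j^lA_j-V^l\Big]=0,\\&&&\limsup_{l\to\infty}\sum_{j=1}^m\mu_j^lb_j\le\sum_{i=1}^p\lambda_i(\alpha_i-v_i\beta_i),\\&&&\lambda_1,\dots,\lambda_p>0,\quad\mu^l\in\mathbb R^m,\quad V^l\succeq0.\end{aligned}$$
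The first theorem below is [13, Theorem 3.1]. The second is [13, Theorem 3.2] with Assumption (C) removed. Once Theorem 2.5 is available, the arguments are essentially those of [13].

**Theorem 3.1.** (Weak duality) *If $X\in\triangle$ and $(v,\lambda,\{\mu^l\},\{V^l\})$ is feasible for* (VD), *then it is impossible that $q_i(X)\le v_i$ for all $i$ with at least one strict inequality.*

**Proof.** Taking the inner product of the equality constraint with $X$, we obtain
$$-\sum_i\lambda_i\langle C_i-v_iD_i,X\rangle=\lim_{l\to\infty}\Big[\sum_j\mu_j^lb_j-\langle V^l,X\rangle\Big]\le\sum_i\lambda_i(\alpha_i-v_i\beta_i).$$
Equivalently, $\sum_i\lambda_id_i(X)\big(q_i(X)-v_i\big)\ge0$. Every $\lambda_id_i(X)$ is positive, so the assertion follows. □

**Theorem 3.2.** (Strong duality) *Let $\bar X$ be a properly efficient solution of* (FVP), *and put $\bar v_i=q_i(\bar X)$. Then there are $\lambda$, $\{\mu^l\}$ and $\{V^l\}$ such that $(\bar v,\lambda,\{\mu^l\},\{V^l\})$ is feasible and efficient for* (VD).

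**Proof.** Take $\lambda$, $\mu^l$ and $V^l$ from Theorem 2.5(iii). Since $G_i=C_i-\bar v_iD_i$, the equality constraint of (VD) holds. Taking its inner product with $\bar X$ and using $\langle V^l,\bar X\rangle\to0$, we find
$$\lim_{l\to\infty}\sum_j\mu_j^lb_j=-\sum_i\lambda_ig_i=\sum_i\lambda_i(\alpha_i-\bar v_i\beta_i).$$
So the point is feasible. By Theorem 3.1 with $X=\bar X$, no feasible point of (VD) has $v_i\ge\bar v_i$ for all $i$ with $v\ne\bar v$. Hence the point is efficient. □
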